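# Geometric Convergence of Sequential Control Variates with a Single Batch of Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential control variates estimate the value function of a Markov chain by repeatedly correcting an approximation, using $M$ new trajectories from each of $J$ representative states at every stage. We ask how large $M$ must be if the trajectories are drawn once and used at all stages. We work with finite discounted or absorbing chains and exactly computed Bellman residuals.

With new trajectories, the variance recursion is stable exactly when $M$ exceeds the spectral radius of an explicit matrix $S$. For averaging approximation operators, we prove that one batch gives geometric convergence, with high probability and for all rewards at once, as soon as $M>\|S\|_\infty+\varepsilon h+O_\varepsilon(g\log^2 J)$. Here $h$ is the horizon and $g$ is the largest expected occupation time of one feature. A batch of size $O(h\log J)$ also suffices, and this logarithm cannot be removed in general. The limit is exact when the value function is representable.

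When $g/h$ is polynomially small and $S$ satisfies regularity and trace conditions, we prove that the two methods have asymptotically the same threshold. For the fair gambler's ruin on $\{0,\dots,L\}$ in tabular form, this threshold is $L^2/\pi^2$. For operators of large norm, reuse can multiply the required batch size by a factor of order $\sqrt J$.

## Introduction

Let $P$ be a transition matrix on a finite set $\mathcal X$. Its rows may sum to less than one, in which case the missing mass goes to a cemetery state where all functions vanish. Write $\operatorname{sr}$ for the spectral radius, and fix $\gamma\in(0,1]$ with $\operatorname{sr}(\gamma P)<1$. For a reward $r$ and a trajectory $X(x)=(X_t)_{t\ge0}$ started at $x$, put

$$\Psi(r,X(x))=\sum_{t\ge0}\gamma^t r(X_t),\qquad V(x)=\mathbb E[\Psi(r,X(x))].$$

Then $\mathcal LV=r$, where $\mathcal L=I-\gamma P$.

Sequential control variates improve an approximation $W$ of $V$ by simulating $\Psi(r-\mathcal LW,\cdot)$, and then iterate. The method goes back to Halton (1994) and Gobet and Maire (2005). For the version studied here, Munos (2005) proved that the variance falls geometrically, down to a level set by the approximation error, provided each stage uses enough trajectories.

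That analysis needs new trajectories at each stage, so that the current error is independent of the simulation used to correct it. Each further digit of accuracy therefore costs more simulation. Our question is: **how much larger must the first batch be if it is never redrawn?**

With a single batch, the error is multiplied again and again by one random matrix $B$. We bound the powers of $B$ for every chain and every linear approximation operator (Theorem 1). We then give a matching lower bound for a class of problems in which trajectories spread over many features (Theorem 2). In that class, reuse costs only a factor $1+o(1)$. Two examples show that concentrated features can cost a factor $\log J$, and that operators of large norm can cost a factor $\sqrt J$.

Simulating only once is an established idea. Maire and Tanré (2008, 2009) build a linear system from one set of diffusion paths, and its conditioning becomes perfect as the simulation is refined. Monte Carlo approximate inverses serve as preconditioners (see Shah et al., 2026), and Benzi et al. (2017) give sufficient conditions for the convergence of Monte Carlo accelerated iterations. Jin et al. (2025) reuse samples across subproblems, including for Markov decision processes, by solving each subproblem accurately and adding noise; their bounds hold up to polylogarithmic factors. Lacotte and Pilanci (2019) compare fixed and refreshed sketches for least squares. To our knowledge, the batch size at which the unmodified sequential iteration becomes stable has not been identified.

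For matrices with independent entries, the relation between the spectral radius and the matrix of variances is well developed (Geman, 1986; Alt et al., 2021; Hachem and Louvaris, 2025). The closest results are those of Han (2025). Like Han, we use high moments for the upper bound, and we take from that paper the idea of deriving the lower bound from a central limit theorem for traces. These theorems do not apply to $B$, because all entries in a row come from the same trajectories. Our last example shows that this dependence can change the answer by a power of $J$.

## Value function estimation

### Approximation operator

Fix representative states $x_1,\dots,x_J$ and features $\phi_1,\dots,\phi_J$, not all zero, and let $\mathcal AW=\sum_iW(x_i)\phi_i$. Define

$$\Lambda=\max\Big\{1,\ \max_x\sum_i|\phi_i(x)|\Big\},\qquad h=\Lambda^2\|\mathcal L^{-1}\mathbf 1\|_\infty,\qquad g=\Lambda\max_i\big\|\mathcal L^{-1}|\phi_i|\big\|_\infty .$$

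An *averaging* operator has nonnegative features whose sum is at most one, so $\Lambda=1$. Examples are nearest neighbors, state aggregation, and the *tabular* operator $\mathcal A=I$. For these, $h$ is the horizon and $g$ is the largest expected discounted time spent in one feature.

### The algorithm

Draw independent trajectories $X^m(x_j)$, for $m\le M$ and $j\le J$, once and for all. Starting from $V_0=0$, iterate

$$V_{n+1}(x_j)=\mathcal AV_n(x_j)+\frac1M\sum_{m=1}^M\Psi\big(r-\mathcal L\mathcal AV_n,\,X^m(x_j)\big).\tag{1}$$

This is Munos's update with the same batch at every stage. The residual is computed from $P$, so reuse saves simulation, while each stage needs the same arithmetic as before.

For any function $f$, rearranging the sum gives $\Psi(\mathcal Lf,X(x))=f(x)+Y(f,X(x))$, where

$$Y(f,X)=\sum_{t\ge1}\gamma^t\big(f(X_t)-Pf(X_{t-1})\big)$$

is a sum of martingale differences. Hence the error $e_n=(V_n(x_j)-V(x_j))_{j\le J}$ satisfies

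$$e_{n+1}=Be_n+\xi,\qquad B_{ji}=-\frac1M\sum_mY(\phi_i,X^m(x_j)),\qquad \xi_j=\frac1M\sum_mY(V-\mathcal AV,X^m(x_j)).\tag{2}$$

### Properties of the estimates

Put $S_{ji}=\operatorname{Var}Y(\phi_i,X(x_j))$. Orthogonality of martingale differences gives

$$\sum_iS_{ji}\le\sum_{t\ge1}\gamma^{2t}\,\mathbb E\sum_i\phi_i(X_t)^2\le h .$$

**Redrawn trajectories.** Suppose first that $(B,\xi)$ is resampled at each stage. For $n\ge1$ the coordinates of $e_n$ are then centered and uncorrelated. The vector $v_n$ of their variances therefore obeys

$$v_{n+1}=\frac1M\,Sv_n+(\mathbb E\,\xi_j^2)_{j\le J}.\tag{3}$$

This recursion is stable exactly when $M>\operatorname{sr}(S)$, and its rate is $\operatorname{sr}(S)/M$. This is our benchmark.

**A single batch.** Call $(\kappa,R)$ *admissible* if $\kappa\le h$ and $Sw\le\kappa w$ for some $w\in[1,R]^J$. The largest row sum $\kappa=\|S\|_\infty$ is admissible with $R=1$. Every $\kappa\in(\operatorname{sr}(S),h]$ is admissible with $w=(I-S/\kappa)^{-1}\mathbf 1$. In that case $R=\|w\|_\infty$ is the factor by which (3) amplifies its source term when $M=\kappa$.

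**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $(\kappa,R)$ be admissible, let $\varepsilon,\delta\in(0,1]$, and put*

$$\ell=\log\frac{2JR}{\varepsilon\delta},\qquad M_0=\min\Big\{\kappa+\varepsilon h+C(R/\varepsilon)^5g\,\ell^2,\ \ Ch\ell\Big\}.$$

*Suppose that $\rho:=M_0/M<1$. Then there is an event $\Omega$ of probability at least $1-\delta$, not depending on the reward, on which*

$$\|B^n\|_\infty^2\le e^{C\ell}\rho^n\quad\text{for all }n\ge0.\tag{4}$$

*On $\Omega$, for every reward, the iteration (1) has a limit $V_\infty$, and $\|V_n-V_\infty\|_\infty^2\le e^{C\ell}\rho^n\|V_\infty\|_\infty^2$. If $\mathcal AV=V$, then $V_\infty(x_j)=V(x_j)$ for all $j$. In general, for each fixed reward,*

$$\max_j\ \mathbb E\big[\mathbf 1_\Omega\,(V_\infty-V)(x_j)^2\big]\le C\,(R/\varepsilon)^3\frac{\rho}{(1-\sqrt\rho)^4}\,\|V-\mathcal AV\|_\infty^2.\tag{5}$$

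In particular, if $J\to\infty$, $R$ is bounded and $g\log^2J=o(h)$, then a batch of size $\kappa+o(h)$ suffices with probability tending to one. The convergence statement also covers rewards chosen after inspecting the batch. Unlike the redrawn estimate, $V_n$ may be biased.

The next result identifies the threshold under stronger assumptions.

**Theorem 2.** *Consider a sequence of problems with $J\to\infty$ and admissible pairs $(\kappa,R)$ such that:*

*(a) $R=J^{o(1)}$, $h=O(\kappa)$, and $g/h\le J^{-c}$ for a constant $c>2/3$;*

*(b) for each constant $\tau>0$, the least odd integer $k\ge\tau\log J$ satisfies $\operatorname{tr}S^k\ge\kappa^kJ^{-o(1)}$.*

*Then $\operatorname{sr}(S)\sim\kappa$. Suppose further that $M/\operatorname{sr}(S)\to\beta\in(0,\infty)$. If $\beta>1$, then $\operatorname{sr}(B)^2\to1/\beta$ in probability. If $\beta<1$, then $\mathbb P(\operatorname{sr}(B)>1)\to1$.*

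Under (a) and (b), a single batch thus has asymptotically the same threshold as (3), and the same rate above that threshold.

### Example: the gambler's ruin

Take the fair game on $\{0,\dots,L\}$, with $\gamma=1$, zero rows of $P$ at $0$ and $L$, and the tabular operator. Then $J=L+1$, $h\sim L^2/4$ and $g\le L/2$.

Every nonzero entry of $P$ equals $1/2$, so $S=\frac12\sum_{t\ge1}P^t$. The eigenvalues of $S$ are therefore real and at least $-1/4$. The largest is

$$\operatorname{sr}(S)=\frac{\cos(\pi/L)}{2(1-\cos(\pi/L))}\sim\frac{L^2}{\pi^2},$$

with eigenvector $\psi(x)=\sin(\pi x/L)$.

We have $S\mathbf 1(x)=x(L-x)/2\le L^2\psi(x)$. So the vector $w=\mathbf 1+(\log L)\psi$ makes $\kappa=\operatorname{sr}(S)+L^2/\log L$ and $R=1+\log L$ admissible for large $L$. This gives (a). Condition (b) follows from $\operatorname{tr}S^k\ge\operatorname{sr}(S)^k-J4^{-k}$.

Let $M\sim\beta L^2/\pi^2$. If $\beta>1$, then with probability tending to one, (1) converges geometrically to $V$ for every reward. If $0<\beta<1$, then with probability tending to one, it diverges for Lebesgue-almost every reward.

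### Examples where reuse has a cost

**Concentrated features.** Take $J/2$ disjoint two-state chains, with all transition probabilities equal to $1/2$ within each, and the tabular operator. As $\gamma\to1$, we have $\operatorname{sr}(S)=\gamma^2/(2(1-\gamma^2))\sim h/4$.

Each block of $B$ has the form $\begin{pmatrix}b_1&-b_1\\ b_2&-b_2\end{pmatrix}$. Its eigenvalue $b_1-b_2$ is a weighted sum of independent signs, with variance $\operatorname{sr}(S)/M$.

Fix $J$ and let $\gamma\to1$ with $M\sim\operatorname{sr}(S)\log J$. By the central limit theorem, these $J/2$ eigenvalues converge to independent $\mathcal N(0,1/\log J)$ variables. Each limit exceeds one in modulus with probability $J^{-1/2+o(1)}$. Letting $J\to\infty$ afterwards, $\mathbb P(\operatorname{sr}(B)>1)\to1$. So the order $h\log J$ in Theorem 1 cannot be improved.

**An operator of large norm.** Let $\gamma=1$. From $x_j$, the chain moves to $y_j^+$ or $y_j^-$ with equal probability and then stops. Put $\phi_i(x_j)=\delta_{ij}$ and $\phi_i(y_j^\pm)=\mp(\delta_{ij}+J^{-1/2})$. The row sums of $S$ are at most $4$, so (3) is stable for $M\ge5$.

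Here $B=\operatorname{diag}(d_j)(I+J^{-1/2}\mathbf 1\mathbf 1^\top)$, where $d_j$ is the mean of $M$ independent signs. Hence

$$\det(I-sB)=\prod_j(1-sd_j)\cdot\Big(1-\frac s{\sqrt J}\sum_j\frac{d_j}{1-sd_j}\Big).$$

At $s=1/2$, each summand is at least $d_j+d_j^2/3$. The variable $J^{-1/2}\sum_j(d_j+d_j^2/3)$ has mean $\sqrt J/(3M)$ and bounded variance. So if $M=o(\sqrt J)$, then with probability tending to one the determinant vanishes somewhere in $(0,1/2)$, and $\operatorname{sr}(B)>2$.

## Gradient estimation

Let $P$ depend differentiably on a parameter $\alpha$. Then $Z=\partial_\alpha V$ solves $\mathcal LZ=-\partial_\alpha\mathcal L\,V$. Let $\Phi$ be the likelihood ratio functional for $Z$; we use only that it is almost surely finite and linear in its first argument. With a single batch, Munos's gradient update is

$$Z_{n+1}(x_j)=\mathcal AZ_n(x_j)+\frac1M\sum_m\Big[\Phi\big(r-\mathcal L\mathcal AV_n,X^m(x_j)\big)-\Psi\big(\partial_\alpha\mathcal L\,\mathcal AV_n+\mathcal L\mathcal AZ_n,X^m(x_j)\big)\Big].$$

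**Corollary.** *In the setting of Theorem 1, suppose that $\mathcal AV=V$ and $\mathcal AZ=Z$. Then, almost surely on $\Omega$, $\max_j|Z_n(x_j)-Z(x_j)|=O(n\rho^{n/2})$, with a constant that may depend on the batch.*

*Proof.* Put $f_n=V-\mathcal AV_n=-\mathcal Ae_n$. The bracket equals

$$\Phi(\mathcal Lf_n,\cdot)+\Psi(\partial_\alpha\mathcal L\,f_n,\cdot)+\Psi(\mathcal L(Z-\mathcal AZ_n),\cdot).$$

At the representative states, this gives $Z_{n+1}-Z=B(Z_n-Z)+Fe_n$ for a matrix $F$ determined by the batch. Since $e_n=B^ne_0$, the claim follows from (4). ∎

The variance of $\Phi$ thus plays no part in the required batch size, and one batch serves all coordinates of a vector parameter.

## Conclusion

For averaging operators, one batch of $O(h\log J)$ trajectories per state supports every stage of the sequential method. Under the assumptions of Theorem 2, that batch is asymptotically no larger than a single stage of the redrawn method requires.

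Two gaps remain. We do not know whether $g\ell^2$ can be replaced by $g\ell$ in Theorem 1, or whether Theorem 2 holds when $h/g$ is only polylogarithmic in $J$.

## Proof of Theorem 1

We expand powers of $B$ over walks on the index set and reveal the walks one row at a time. The main term comes from two walks that move together to a new index. A weight $\theta$ charges each separation of the walks against a later return to a known index, and such returns are rare when $g\ll h$.

### Matrices with martingale rows

Let $\hat B$ be a square random matrix with independent rows. Assume that row $j$ is the average of $M$ independent copies of $\sum_{t\ge1}\Delta_t$. Here $(\Delta_t)$ is a vector martingale difference sequence for a filtration $(\mathcal F_t)$, with a law that may depend on $j$. Set $\Delta_0=0$, and assume that $\sum_t\|\Delta_t\|_1$ has all moments. Suppose that for some $\lambda\ge1$, all $s\ge0$ and all $i$,

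$$\|\Delta_s\|_1\le\lambda,\quad \lambda\sum_{t\ge s}\mathbb E\big[\|\Delta_t\|_1\,\big|\,\mathcal F_s\big]\le\mu,\quad \lambda\sum_{t\ge s}\mathbb E\big[|\Delta_t(i)|\,\big|\,\mathcal F_s\big]\le\nu,\quad \sum_t\mathbb E\|\Delta_t\|_2^2\le\kappa'.\tag{6}$$

Fix $K>0$ and put $z=\sqrt{M/K}$. For a list of indices $\sigma=(i_1,\dots,i_q)$, write

$$T_j(\sigma)=z^q\,\mathbb E\prod_{l=1}^q\hat B_{ji_l}.$$

Given a set $O$ of indices, let $n(\sigma)$ be the number of distinct entries of $\sigma$ outside $O$.

**Lemma 1.** *Let $q\ge2$, $N\ge|O|+q$ and $\theta\in[1,\infty]$, with the convention $\infty^0=1$. Then*

$$\sum_{\sigma\text{ of length }q}|T_j(\sigma)|\,\theta^{-n(\sigma)}\le\sum_{q/2\le u<q}(2q\chi)^u,\qquad \chi=\frac{\max\{1,1/z\}}{K}\min\Big\{\mu,\ \frac\mu\theta+N\nu\Big\}.$$

*For $q=2$, the sum of $|T_j(\sigma)|$ is at most $\kappa'/K$ over the lists $(i,i)$, at most $\mu/K$ over all lists, and at most $2|O|\nu/K$ over the lists that meet $O$.*

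*Proof.* The last sentence follows from (6) and the identity $T_j(i,i')=K^{-1}\sum_t\mathbb E[\Delta_t(i)\Delta_t(i')]$.

In general, with superscripts labelling the copies,

$$T_j(\sigma)=(z/M)^q\sum_{m_1,\dots,m_q}\ \sum_{t_1,\dots,t_q}\mathbb E\prod_l\Delta^{m_l}_{t_l}(i_l).$$

Group the positions $l$ that use the same copy. As in Kac's moment formula (see Fitzsimmons and Pitman, 1999), order each group by time, breaking ties by position. The expectation factorizes over the groups. By the martingale property, it vanishes unless each group has at least two positions and its last two times coincide.

Suppose there are $d$ groups and put $u=q-d$, so that $q/2\le u<q$. There are at most $M^d$ choices of copies. The number of choices of ordered groups is

$$\frac{q!}{d!}\binom{u-1}{d-1}\le(2q)^u.$$

Fix these choices. A *unit* is either the last pair of positions in a group or one of the other positions. There are $u$ units, and each has a single time. Arrange them group after group, keeping the order within each group.

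For a given unit, let $O'$ consist of $O$ and the indices of all earlier units, so $|O'|\le N$. Give the unit a factor $1/\theta$ if one of its indices lies outside $O'$, and a factor $1$ otherwise. The product of these factors is at least $\theta^{-n(\sigma)}$.

Now put absolute values on all increments, and consider the last unit, at time $t$. Summing over its one or two indices, with its factor included, gives at most

$$\lambda\min\Big\{\|\Delta_t\|_1,\ \ \|\Delta_t\|_1/\theta+\sum_{i\in O'}|\Delta_t(i)|\Big\}.$$

Let $s$ be the time of the preceding unit in its group, or $0$ if there is none. The other increments of that group are $\mathcal F_s$-measurable. Summing over $t\ge s$ and conditioning on $\mathcal F_s$ therefore bounds the contribution of this unit by the constant $y=\min\{\mu,\mu/\theta+N\nu\}$.

Remove the unit and repeat. The sum over all indices and times is at most $y^u$. Finally,

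$$(z/M)^qM^dy^u=z^{q-2u}(y/K)^u\le\chi^u,$$

because $0\le2u-q\le u$. ∎

**Lemma 2.** *Let $M\ge K$, let $k\ge1$, and put*

$$Q_k=\max_a\sum_{b,b'}\big|\mathbb E[(\hat B^k)_{ab}(\hat B^k)_{ab'}]\big|.$$

*(i) If $K\ge12k\mu$, then $Q_k\le(K/M)^k$.*

*(ii) If $0<\eta\le1$ and $K\ge\kappa'+\eta\mu+10^4k^2\nu/\eta^2$, then $Q_k\le5000\,k\,\eta^{-2}(K/M)^k$.*

*Proof.* Expand over pairs of walks of length $k$ from $a$. Run the first walk and then the second. For each index $j$ that they leave, record the list of successive destinations from $j$.

Let $j_1=a,j_2,\dots,j_d$ be these indices in order of first departure, and let $\sigma_1,\dots,\sigma_d$ be their lists. By independence of the rows, $z^{2k}$ times the expected weight of the pair is $\prod_lT_{j_l}(\sigma_l)$. This vanishes if some list has length one, so we keep only pairs whose lists all have length at least two. In particular $d\le k$.

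Let $O_l$ consist of $a$ and the entries of $\sigma_1,\dots,\sigma_{l-1}$, and let $n_l$ be $n(\sigma_l)$ relative to $O_l$. Every visited index is one of the $j_l$ or one of the two endpoints. Thus $|O_l|\le k+2\le3k$ and $\sum_ln_l\le d+1$. For finite $\theta\ge1$, it follows that

$$\prod_l|T_{j_l}(\sigma_l)|\le\theta\prod_l|T_{j_l}(\sigma_l)|\,\theta^{1-n_l}.$$

Given $\sigma_1,\dots,\sigma_{l-1}$, one can replay the walks until they finish or must leave an index whose list is not yet known. This decides whether there is an $l$-th list, and determines $j_l$ and $O_l$. The pairs of walks are therefore distinct leaves of a tree of depth at most $k$, whose edges are labelled by lists. Summing from the leaves to the root gives

$$z^{2k}Q_k\le\theta\max\{1,\Sigma\}^k,\qquad \Sigma=\max_{j,\ |O|\le3k}\ \sum_{q=2}^{2k}\ \sum_{\sigma\text{ of length }q}|T_j(\sigma)|\,\theta^{1-n(\sigma)}.\tag{7}$$

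Apply Lemma 1 with $N=5k$, noting that $z\ge1$. A given $u$ arises from at most $u$ values of $q$, and each of them satisfies $2q\le4\min\{u,k\}$.

For (i), take $\theta=1$. Then $4k\chi\le1/3$, so $\Sigma\le\sum_{u\ge1}u3^{-u}<1$.

For (ii), take $\theta=1600k/\eta^2$. A list of length two is either $(i,i)$ with $i\notin O$, or has $n=2$, or meets $O$. These lists contribute at most

$$\frac{\kappa'+\mu/\theta+6\theta k\nu}{K}\le1$$

to $\Sigma$. Since $K\ge\eta\mu$ and $K\ge6\theta k\nu$, we have $\chi\le2/(\eta\theta)$, and so $4k\chi\le1/200$. The longer lists therefore contribute at most

$$\theta\sum_{u\ge2}u(4u\chi)^2(4k\chi)^{u-2}\le400\,\theta\chi^2\le\frac1k .$$

By (7), $z^{2k}Q_k\le e\theta\le5000k/\eta^2$. ∎

### Application to the algorithm

Put $f=V-\mathcal AV$. To treat $B$ and $\xi$ together, append $D$ extra features, each equal to $f/(D\|f\|_\infty)$; omit them if $f=0$. Define the corresponding columns of $B$ by (2), and append $D$ zero rows. The resulting square matrix $\tilde B$ satisfies, for $a,b\le J$ and $s\ge1$,

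$$(B^s)_{ab}=(\tilde B^s)_{ab},\qquad (B^{s-1}\xi)_a=-\|f\|_\infty\sum_{i>J}(\tilde B^s)_{ai}.\tag{8}$$

Set $w_i=1$ for $i>J$, and let $\hat B_{ji}=\tilde B_{ji}\sqrt{w_i/w_j}$. The increments of row $j\le J$ are

$$\Delta_t(i)=-\gamma^t\big(\phi_i(X_t)-P\phi_i(X_{t-1})\big)\sqrt{w_i/w_j}.$$

The sum $\sum_t\|\Delta_t\|_1$ has all moments, because either $\gamma<1$ or the lifetime has an exponential tail. For any function $\varphi\ge0$, the Markov property gives

$$\sum_{t\ge\max\{s,1\}}\gamma^t\,\mathbb E\big[\varphi(X_t)+P\varphi(X_{t-1})\,\big|\,\mathcal F_s\big]\le2\|\varphi\|_\infty+2\|\mathcal L^{-1}\varphi\|_\infty\le4\|\mathcal L^{-1}\varphi\|_\infty .$$

We apply this to each $|\phi_i|$ and to their sum, which is at most $2\Lambda$ for the enlarged family. For large $D$, each extra feature satisfies $\Lambda\|\mathcal L^{-1}|\phi_i|\|_\infty\le g$. Together, the extra features add at most $h/D$ to a row sum of variances. So for any $\eta>0$ and all large $D$, (6) holds with

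$$\lambda=4\Lambda\sqrt R,\qquad\mu=32Rh,\qquad\nu=16Rg,\qquad\kappa'=\kappa+\eta h.\tag{9}$$

Without the extra features, (6) holds with $\kappa'=\kappa$.

Let $k=\lceil C_1\ell/\eta\rceil$, where $C_1$ is an absolute constant fixed below, and choose $\eta$ and $K$ as follows.

- If $M_0$ equals the first term of its definition, take $\eta=\varepsilon/(100R)$ and $K=\kappa'+\eta\mu+10^4k^2\nu/\eta^2$.
- Otherwise, take $\eta=1$ and $K=384kh$, and use (9) with $w=\mathbf 1$, that is, for the admissible pair $(h,1)$.

In both cases $e^\eta K\le M_0$ if $C$ is large enough in terms of $C_1$. In the first case this uses $\kappa\le h$ and $e^\eta\le1+2\eta\le2$. Thus $e^\eta K/M\le\rho<1$.

Lemma 2 applies to every power $s\le k$. Undoing the diagonal similarity costs at most a factor $R$. With $q_s=5000Rs\eta^{-2}(K/M)^s$, identity (8) gives

$$\mathbb E\sum_b(B^s)_{ab}^2\le q_s,\qquad \mathbb E(B^{s-1}\xi)_a^2\le q_s\|f\|_\infty^2\qquad(1\le s\le k).\tag{10}$$

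In particular $\mathbb E\|B^s\|_\infty^2\le J^2q_s$. Put $\Gamma=5000RJ^2k^2/(\eta^2\delta)$ and

$$\Omega=\big\{\|B^s\|_\infty^2\le\Gamma(K/M)^s\text{ for }1\le s\le k\big\}.$$

This event does not involve the reward. By Markov's inequality and a union bound, $\mathbb P(\Omega)\ge1-\delta$.

We have $4J\Gamma\le2\cdot10^{12}(\eta k)^2e^{5\ell}$, while $\eta k\ge C_1\ell$ and $\ell\ge\log2$. We can therefore fix $C_1$ so that $4J\Gamma\le e^{\eta k}$. Then $\Gamma\le e^{C\ell}$, and on $\Omega$,

$$\|B^k\|_\infty^2\le\frac{\rho^k}{4J}.\tag{11}$$

Writing $n=pk+s$ with $0\le s<k$ now gives (4).

On $\Omega$, (2) has the fixed point $e_\infty=(I-B)^{-1}\xi$, and $V_n-V_\infty=-B^nV_\infty$. If $f=0$, then $\xi=0$ and $e_\infty=0$. This proves the convergence statements.

Finally, put $\zeta=\sum_{s=1}^kB^{s-1}\xi$. By (10) and Minkowski's inequality,

$$(\mathbb E\,\zeta_a^2)^{1/2}\le\sqrt{5000R}\ \eta^{-1}\|f\|_\infty\frac{\sqrt\rho}{(1-\sqrt\rho)^2}.$$

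On $\Omega$ we have $e_\infty=\sum_{p\ge0}B^{pk}\zeta$, so (11) gives $|e_\infty(a)|\le|\zeta_a|+\|\zeta\|_2/\sqrt J$. Taking $L^2$ norms proves (5). ∎

## Proof of Theorem 2

The inequality $Sw\le\kappa w$ gives $\operatorname{sr}(S)\le\kappa$. Since $\operatorname{tr}S^k\le J\operatorname{sr}(S)^k$, condition (b) gives $\operatorname{sr}(S)\ge e^{-2/\tau}\kappa$ eventually, for every $\tau$. Hence $\operatorname{sr}(S)\sim\kappa$.

If $\beta>1$, Theorem 1 with $\varepsilon=\delta=1/\log J$ gives $\operatorname{sr}(B)^2\le1/\beta+o(1)$ with probability tending to one. It remains to prove the matching lower bound for every $\beta>0$.

Fix $\tau$, and take $k$ as in (b). Use $\hat B$ without extra features and with $K=\kappa'=\kappa$, so that $z^2\to\beta$. Write $a\lesssim b$ for $a\le bJ^{o(1)}$. By (a) and (9), $\mu/K\lesssim1$ and $\nu/K\lesssim J^{-c}$. Put

$$U=z^k\operatorname{tr}B^k=z^k\operatorname{tr}\hat B^k,\qquad s_k=k\operatorname{tr}(S/\kappa)^k\ge J^{-o(1)}.$$

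We show by the method of moments that $U/\sqrt{s_k}$ converges to a standard Gaussian.

Fix $p\ge1$. Expand $\mathbb EU^p$ over $p$-tuples of closed walks of length $k$, and record lists of destinations as in Lemma 2. Only tuples whose lists all have length at least two contribute. Split a tuple into components by linking walks that share an index. Its weight factorizes over the components. Call a component *simple* if it consists of two walks that each go once around the same self-avoiding cycle.

**Components that are not simple.** We claim that, for any fixed number of walks, these components have total absolute weight $\lesssim J^{1-3c/2}$.

Explore a component from the starting index $j_1$ of its first walk. Reveal the list at $j_1$, and continue through the discovered indices in order of discovery. A connected union of closed walks is strongly connected, so this reaches all its indices $j_1,\dots,j_d$, where $d\le pk$. Let $O_l$ be the set discovered before step $l$, and define $n_l$ as before.

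Here $n_d=0$ and $\sum_ln_l=d-1$. We may therefore multiply the $l$-th factor $|T_{j_l}(\sigma_l)|$ by $\theta^{1-n_l}$, for each $l<d$, without changing the product. Take $\theta=J^{c/2}$, and call a list *regular* if it equals $(i,i)$ with $i\notin O_l$. Lemma 1, with $N=2pk$, gives the following bounds at each step.

- The regular lists have total modified weight at most $1$.
- The other lists have total modified weight $\lesssim\theta^{-1}+\theta J^{-c}+\theta\chi^2\lesssim J^{-c/2}$, since $\chi\lesssim J^{-c/2}$.
- The last list lies in $O_d$. Such lists have total absolute weight $\lesssim J^{-c}$. Those of length at least three have total absolute weight $\lesssim J^{-2c}$, by Lemma 1 with $\theta=\infty$.

Suppose that the first $d-1$ lists are regular and the last has length two. In a union of closed walks, arrivals equal departures at every index, so the last list must be $(j_1,j_1)$. The component is then a self-avoiding cycle traversed twice in total. A single walk cannot traverse it twice, because $k$ is odd. So the component is simple.

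A component that is not simple thus has an irregular list before the last, or a last list of length at least three. It is determined by $j_1$, its lists, and at most $(pk)^p$ choices of starting points for its other walks.

Sum over $j_1$, over $d$, and over the position of the irregular list, using the tree summation of Lemma 2. The unrestricted steps contribute at most $(1+J^{-c/2+o(1)})^{pk}=O(1)$. The total is

$$\lesssim J\big(J^{-c/2}J^{-c}+J^{-2c}\big)\lesssim J^{1-3c/2},$$

as claimed.

**Simple components.** Let $\hat S_{ji}=S_{ji}w_i/(\kappa w_j)$. A simple component is specified by a self-avoiding closed walk and one of its $k$ rotations. Its weight is the product of $\hat S$ along the cycle, so the simple components have total weight at most $s_k$. Since $c>2/3$ and $s_k\ge J^{-o(1)}$, the tuples containing a component that is not simple contribute $o(s_k^{p/2})$.

For odd $p$, no other tuples remain. For even $p$, the remaining sum is $(p-1)!!\,k^{p/2}$ times the total $\hat S$-weight of $p/2$ disjoint self-avoiding closed walks. Without these two restrictions, it would equal $(p-1)!!\,s_k^{p/2}$.

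The matrix $\hat S$ has row sums at most one and entries at most $\nu/K$. All its positive powers therefore have entries at most $\nu/K$. It follows that the closed walks with a repeated index have total weight at most $k^2J(\nu/K)^2\lesssim J^{1-2c}$. The same bound holds for pairs of intersecting closed walks. Removing the restrictions thus changes the sum by $o(s_k^{p/2})$.

All moments of $U/\sqrt{s_k}$ therefore converge to those of a standard Gaussian. In particular, $\mathbb P(|U|\ge1/J)\to1$. Since $|U|\le J(z\operatorname{sr}(B))^k$, with probability tending to one

$$z\operatorname{sr}(B)\ge J^{-2/k}\ge e^{-2/\tau}.$$

As $\tau$ is arbitrary and $z^2\to\beta$, both assertions follow. ∎
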